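# Characterising and Compressing Multiclass Maximum Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Meng, Moran & Shaeiri recently proved a sharp Sauer Lemma for the DS dimension, the parameter governing multiclass learnability. They asked whether the classes attaining it have further structure, and whether they can be characterised other than by cardinality. We answer both questions by replacing the cubes in the binary theory of iterated reductions with cycles. A class of DS dimension at most $d$ is maximum exactly when it realises every labelling of every $d$ points and all its iterated reductions are connected. We also give a Cohen–Macaulay characterisation and a local criterion on $d+2$ points. We then apply the theory to sample compression. Every maximum class with $k$ labels compresses properly to $d$ examples and one of $(k-1)^d$ messages. Maximum classes for the pseudo-dimension need no message. In general the overhead is unavoidable: for some fixed $k$ and $\gamma>0$, there are DS-maximum classes of every even dimension $d$ that require total size at least $(1+\gamma)d$.

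## 1 Introduction

Sauer's Lemma bounds the size of a binary class by its VC dimension. With $k$ labels, the parameter that characterises learnability is the DS dimension of Daniely & Shalev-Shwartz [6, 2]. The matching inequality was found only in 2026, by Hanneke, Meng, Moran & Shaeiri [10]: a class of DS dimension $d$ on $n$ points has at most

$$\Phi_d(n)=\sum_{i=0}^{d}\binom ni (k-1)^i$$

concepts. Classes attaining this bound are called DS-maximum. Their authors leave open whether such classes possess additional structure, and whether they admit characterisations beyond the count [10, Sect. 2.2].

For two labels the answer is well developed. Projections and reductions of maximum classes are maximum [22], and such a class is a union of $d$-cubes, one for each set of $d$ coordinates. Rubinstein, Rubinstein & Bartlett [18] recognise maximum classes among these unions by a connectivity test. They first count cubes of every dimension, as do Kuzmin & Warmuth [13], and deduce that a union is maximum exactly when its iterated reductions are trees.

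The main use of this structure is sample compression. Floyd showed that a binary maximum class of dimension $d$ compresses to $d$ examples [8], and Chalopin *et al.* [5] gave unlabelled schemes of the same size. For general binary classes the best bound is nearly quadratic [4]. With many labels, bounded DS dimension gives no bound independent of the sample length [15, 16]. Samei *et al.* [19, 20] extended Floyd's theorem to multiclass dimensions with a certain reduction property. The graph dimension has this property, but the pseudo-dimension does not.

The difficulty is visible in $\{00,01,11,12,22\}$, which is maximum for $k=3$ and $d=1$. No labelling of the first point has all three extensions, and two labellings have more than one. Neither obvious definition of the reduction therefore gives a maximum class of dimension zero. Our remedy is to let a reduction be a vector space, spanned by the cycles that the class contains in the chosen directions. The plan of [18] then carries over: we count at every order of reduction, and convert the case of equality into connectivity. This answers the questions of Hanneke *et al.* (Theorems 1–3).

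We give three applications to compression. First, every maximum class has a proper scheme with $d$ examples and $\lceil d\log_2(k-1)\rceil$ bits (Theorem 4). This is linear in $d$ for each fixed alphabet, and is Floyd's theorem when $k=2$. Second, no bits are needed for maximum classes of the pseudo-dimension, the case not reached in [20], or of any dimension defined by trees on the labels (Theorem 5). Third, Floyd's bound of $d$ fails for DS-maximum classes by a constant factor (Theorem 6). We do not determine whether some bound independent of $k$ holds for all DS-maximum classes.

**Organisation.** Sect. 2 fixes definitions. Sect. 3 bounds the dimensions of iterated reductions, and Sect. 4 derives the connectivity characterisation. The local criterion is in Sect. 5. Sect. 6 constructs compression schemes, Sect. 7 proves the lower bound, and Sect. 8 concludes.

## 2 Background and Definitions

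Let $K=\{0,\dots,k-1\}$ with $k\ge2$. A *class* is a nonempty set $H\subseteq K^n$ of *concepts*, and $H_Y$ is its projection onto $Y\subseteq[n]$. A *sample* is an element $\sigma\in K^Y$. Its domain is $\operatorname{dom}\sigma=Y$, its size is $|Y|$, and it is *realisable* if $\sigma\in H_Y$. We write $\sigma\subseteq\tau$ when $\tau$ extends $\sigma$, and $S+x$ for $S\cup\{x\}$.

A *line* in direction $x$ consists of $k$ points that agree outside $x$. The *one-inclusion graph* joins two concepts when they lie on a line.

### 2.1 Dimensions of Multiclass Classes

**Definition 1.** A *pseudo-cube* is a nonempty subset of $K^S$ that no line meets in exactly one point. The *DS dimension* of $H$ is the largest $|S|$ for which $H_S$ contains a pseudo-cube.

Projections of a pseudo-cube are pseudo-cubes. So are its nonempty *slices*, obtained by fixing some coordinates.

**Definition 2.** Fix trees $\Gamma_1,\dots,\Gamma_n$ with vertex set $K$. A *frame* $E$ on $S$ selects an edge $e_x$ of $\Gamma_x$ for each $x\in S$. Deleting $e_x$ splits $K$ into two sides, so $E$ splits $K^n$ into $2^{|S|}$ *orthants*. The *tree dimension* of $H$ is the largest size of a frame all of whose orthants meet $H$.

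If every tree is the path $0,1,\dots,k-1$, this is the pseudo-dimension. If every tree is a star, it is at most the graph dimension. Both of these classical dimensions have the Sauer bound $\Phi_d(n)$ [11, 9].

### 2.2 Cycles and Polynomials

Fix any field $\mathbb F$. For functions $z,f$ into $\mathbb F$, put $\langle z,f\rangle=\sum_c z(c)f(c)$. The projection of $z$ onto $Y$ is $p_Yz(\sigma)=\sum_{c\supseteq\sigma}z(c)$.

**Definition 3.** A *cycle* is a function $K^S\to\mathbb F$ whose sum along every line is zero. For $B\subseteq K^S$, let $Z(B)$ be the space of cycles supported in $B$. The *cycle dimension* $\operatorname{cd}(H)$ is the largest $|S|$ with $Z(H_S)\neq0$.

We have $\dim Z(K^S)=(k-1)^{|S|}$. Slices of cycles are cycles, so the condition $\operatorname{cd}(H)\le d$ depends only on projections onto $d+1$ coordinates. For $k=2$, a nonzero cycle is supported on a whole cube, and $\operatorname{cd}$ is the VC dimension.

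**Lemma 1.** *The cycle dimension is at most the DS dimension, and at most every tree dimension.*

*Proof.* The support of a nonzero cycle is a pseudo-cube, which gives the first claim.

For the second, suppose $H$ misses an orthant of each frame on $S$. The constant function and the indicators of one side of each edge of $\Gamma_x$ span $\mathbb F^K$. Let $U$ be the span of the functions on $K^S$ that ignore some coordinate. Modulo $U$, all functions on $K^S$ are therefore spanned by one orthant indicator per frame. Different orthants of one frame have the same indicator modulo $U$, up to sign, so we may choose orthants missed by $H$. A cycle supported in $H_S$ annihilates both $U$ and these indicators. Hence it is zero. ∎

For each sample $\sigma$ having no label $0$, define the *monomial* $m_\sigma(c)=\mathbf 1[\sigma\subseteq c]$, of degree $|\sigma|$. Monomials form a basis of the functions on $K^n$, so every such function is a *polynomial* with a well-defined degree. Exactly $\Phi_d(n)$ monomials have degree at most $d$. The next lemma is the spanning argument of [9, 10], expressed through cycles.

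**Lemma 2.** *If $\operatorname{cd}(H)\le d$, then every function of the coordinates in $Y$ agrees on $H$ with a polynomial of degree at most $d$ in those coordinates. In particular $|H|\le\Phi_d(n)$.*

*Proof.* Let $|T|=d+1$. In $\mathbb F^{H_T}$, the annihilator of the functions ignoring some coordinate is $Z(H_T)=0$. So each monomial on $T$ agrees on $H$ with a polynomial in $T$ of degree at most $d$. Every monomial of degree above $d$ has such a factor, and substituting for the factor lowers the degree. ∎

**Definition 4.** A class $H\subseteq K^n$ with $|H|=\Phi_d(n)$ is *$d$-maximum* if $\operatorname{cd}(H)\le d$. It is *DS-maximum* of dimension $d$ if its DS dimension is at most $d$.

By Lemma 1, a class of DS dimension at most $d$ is DS-maximum exactly when it is $d$-maximum, whichever field is used. The same applies to tree dimensions. It therefore suffices to characterise $d$-maximum classes. We will use the following fact twice.

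**Lemma 3.** *Let $f\ne0$ be a polynomial in the coordinates $Y$, with $\deg f<|Y|$. There is $x\in Y$ such that $(\mathbf 1[c_x=1]-\lambda)f$ has degree $\deg f+1$ for every $\lambda\in\mathbb F$.*

*Proof.* Take a monomial $m_\sigma$ of top degree in $f$, and $x\in Y\setminus\operatorname{dom}\sigma$. The coefficient of $\mathbf 1[c_x=1]\,m_\sigma$ in the product equals the coefficient of $m_\sigma$ in $f$. ∎

### 2.3 Sample Compression

**Definition 5.** A *compression scheme* with $s$ examples and $M$ messages assigns a vector $\rho(\sigma,i)\in K^n$ to each sample $\sigma$ of size at most $s$ and each $i\in[M]$. For every realisable $\tau$, there must be a pair $(\sigma,i)$ with

$$\sigma\subseteq\tau\subseteq\rho(\sigma,i).$$

The *total size* is $s+\log_2M$. The scheme is *proper* if $\rho$ takes values in $H$.

As in [8], the retained examples form an unordered set. Floyd's scheme has $s=d$ and $M=1$.

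## 3 Bounding the Iterated Reductions of a Multiclass Class

**Definition 6.** For $S\subseteq[n]$, the *iterated reduction* $R^S$ of $H$ is the space of functions supported in $H$ that sum to zero along every line with direction in $S$.

Each $w\in K^{[n]\setminus S}$ determines a slice $\{\sigma\in K^S:(\sigma,w)\in H\}$, and $R^S$ is the direct sum of the cycle spaces of these slices. We call $w$ an *anchor* of $S$ if its slice carries a nonzero cycle. For $k=2$, the dimension of $R^S$ is the number of cubes of $H$ with directions $S$. The following is thus a multiclass form of the cube counts in [13, 18].

**Theorem 1.** *Let $\operatorname{cd}(H)\le d\le n$ and fix $0\le j\le d$. For every $S$ of size $j$,*

$$\dim R^S\le (k-1)^j\,\Phi_{d-j}(n-j).$$

*Equality holds for all $S$ of size $j$ if and only if $H$ is $d$-maximum.*

We first describe the reductions of a $d$-maximum class. By Lemma 2, the monomials of degree at most $d$ then form a basis of $\mathbb F^H$. Let $(\mu_\sigma)$ be the dual basis, so that $\mu_\sigma$ is supported in $H$ and $\langle\mu_\sigma,m_\tau\rangle=\mathbf 1[\sigma=\tau]$ whenever $|\sigma|,|\tau|\le d$.

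**Lemma 4.** *If $H$ is $d$-maximum, then so is every projection $H_Y$. Moreover $\mu_\sigma\in R^S$ whenever $S\subseteq\operatorname{dom}\sigma$.*

*Proof.* The monomials in $Y$ of degree at most $d$ are independent on $H$, hence on $H_Y$. They span $\mathbb F^{H_Y}$ by Lemma 2.

Now let $x\in\operatorname{dom}\sigma$. The indicator of a line in direction $x$ ignores $x$. By Lemma 2 it agrees on $H$ with a polynomial of degree at most $d$ avoiding $x$, which $\mu_\sigma$ annihilates. ∎

*Proof (of Theorem 1).* By Lemma 2, an element of $R^S$ is determined by its pairings with monomials of degree at most $d$. It annihilates every monomial whose domain omits a coordinate of $S$. The remaining monomials number $(k-1)^j\Phi_{d-j}(n-j)$, which proves the bound. If $H$ is maximum, Lemma 4 supplies that many independent elements. Thus, for maximum $H$,

$$\{\mu_\sigma:\operatorname{dom}\sigma\supseteq S\}\ \text{ is a basis of } R^S. \tag{1}$$

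The same argument gives $R^S=0$ for $|S|>d$.

Conversely, suppose equality holds for all $S$ of size $j$. Given a monomial $m_\sigma$ with $j\le|\sigma|\le d$, choose such an $S$ inside its domain. The pairings above can now be prescribed freely. So some $z\in R^S$ pairs to $1$ with $m_\sigma$ and to $0$ with all other monomials of degree at most $d$.

It follows that a polynomial of degree at most $d$ vanishing on $H$ has degree less than $j$. If there is a nonzero one, take one of largest degree. Lemma 3 gives another whose degree is larger and still at most $d$, a contradiction. The $\Phi_d(n)$ monomials are therefore independent on $H$. ∎

## 4 A Connectivity Characterisation of Maximum Classes

Projection $p_S$ maps $R^S$ into $Z(K^S)$. Its kernel contains $R^{S+x}$ for each $x\notin S$.

**Definition 7.** The reduction $R^S$ is *connected* if this kernel equals $\sum_{x\notin S}R^{S+x}$. The class $H$ is *$d$-complete* if $p_S(R^S)=Z(K^S)$ for every $S$ of size $d$.

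For $k=2$, consider the graph whose nodes are the cubes with directions $S$ and whose edges are the cubes with one further direction. Connectedness of $R^S$ says that any two nodes are joined by a path, and completeness says that there is a cube for each $d$-set. These are the notions used in [18]. Connectedness at all orders also appears in the theory of lopsided sets [1].

The realisable samples of $H$ form a simplicial complex $\Delta(H)$, whose vertices are labelled examples and whose facets are concepts. Yang [23] studied classes through this complex. By Reisner's criterion [21], it is *Cohen–Macaulay* over $\mathbb F$ exactly when the link of every face, including the empty face, has no reduced homology below its dimension.

**Theorem 2.** *Let $\operatorname{cd}(H)\le d\le n$. This holds in particular if $H$ has DS dimension $d$. The following are equivalent.*

- *(a) $H$ is $d$-maximum.*
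- *(b) $H$ is $d$-complete.*
- *(c) $H_S=K^S$ for all $|S|=d$, and every iterated reduction is connected.*
- *(d) $H_S=K^S$ for all $|S|=d$, and $\Delta(H)$ is Cohen–Macaulay over $\mathbb F$.*

*Proof.* **(a) implies (c).** The projections are full by Lemma 4, since $\Phi_d(d)=k^d$. Let $z\in R^S$ have $p_Sz=0$, and expand it in the basis (1). The coefficient of $\mu_\sigma$ is $\langle z,m_\sigma\rangle$, which vanishes when $\operatorname{dom}\sigma=S$. Every other basis element lies in some $R^{S+x}$.

**(c) implies (b).** Let $|T|=d$ and $\zeta\in Z(K^T)$. We show for $j=0,\dots,d$ that

$$\zeta=\sum_{S\subseteq T,\ |S|=j}p_Tz_S\qquad\text{for some } z_S\in R^S. \tag{2}$$

For $j=0$ this holds because $H_T=K^T$. Suppose it holds for some $j<d$, and project both sides onto one of the sets $S$. The left side becomes zero, since $S$ omits a coordinate of $T$. Each term indexed by $S'\ne S$ becomes zero, since $S$ omits a coordinate of $S'$. Hence $p_Sz_S=0$.

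By connectedness, $z_S$ is a sum of elements of the spaces $R^{S+x}$. Those with $x\notin T$ are killed by $p_T$ and may be dropped. This gives (2) for $j+1$. The case $j=d$ is completeness.

**(b) implies (a).** Completeness gives $\dim R^S\ge(k-1)^d$ for all $|S|=d$. Apply Theorem 1 with $j=d$.

**(a) is equivalent to (d).** Under either condition the projections onto $d$ coordinates are full. We use the following standard fact [3, Sects. 4.7 and 5.1]. A pure complex is Cohen–Macaulay if and only if the quotient of its face ring by a linear system of parameters has vector-space dimension equal to the number of facets.

Following Stanley's treatment of balanced complexes [21], take $\theta_x=\sum_a t_{x,a}$, where $t_{x,a}$ is the variable of the example $(x,a)$. Since $\theta_xt_{x,a}=t_{x,a}^2$, the quotient by $\theta_1,\dots,\theta_n$ is spanned by squarefree monomials. So these $n$ forms are a system of parameters.

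The part of the quotient with domain $S$ is $\mathbb F^{H_S}$ modulo the indicators of lines, which is dual to $Z(H_S)$. Its dimension is $(k-1)^{|S|}$ for $|S|\le d$, and zero otherwise. The quotient thus has dimension $\Phi_d(n)$, while there are $|H|$ facets. ∎

The *version space* of a sample is the set of concepts extending it.

**Corollary 1.** *In a $d$-maximum class, every nonempty version space is connected in the one-inclusion graph. A sample is realisable whenever all its subsamples of size at most $d+1$ are.*

*Proof.* Let $c,c'\in H$ agree on $Y$. Let $f$ indicate the concepts reachable from $c$ by edges in directions outside $Y$. The difference of point masses $\delta_c-\delta_{c'}$ is a combination of elements $\mu_\sigma$ with $\operatorname{dom}\sigma\not\subseteq Y$. Each of these annihilates $f$ by Lemma 4, so $f(c')=f(c)=1$.

For the second claim, adding such a sample to $H_Y$ changes no projection onto $d+1$ coordinates. By Lemmas 2 and 4, it was already present. ∎

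## 5 A Local Criterion for Maximum Classes

Let $\widehat H$ consist of all $c\in K^n$ with $c_T\in H_T$ for every $T$ of size $d+1$. It contains $H$ and has the same projections onto such sets. In particular, it has DS dimension at most $d$ if $H$ does.

**Theorem 3.** *Let $n\ge d+2$. If all projections of $H$ onto $d+2$ coordinates are $d$-maximum, then $\widehat H$ is $d$-maximum. Consequently $H$ is $d$-maximum if and only if these projections are $d$-maximum and $H=\widehat H$.*

The proof uses commuting multiplication operators, as in Mourrain's criterion for polynomial normal forms [14].

*Proof.* Let $V$ be the space of polynomials of degree at most $d$, and $V(Y)$ the subspace in the coordinates $Y$. For $|Y|\le d+2$, restriction identifies $V(Y)$ with $\mathbb F^{H_Y}$.

Define linear operators $A_{x,a}$ on $V$ as follows. The image $A_{x,a}m_\sigma$ is the unique element of $V(\operatorname{dom}\sigma+x)$ that agrees on $H$ with $\mathbf 1[c_x=a]\,m_\sigma$. If $x\in Y$ and $|Y|\le d+2$, then $A_{x,a}$ preserves $V(Y)$ and acts on it as multiplication by $\mathbf 1[c_x=a]$.

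The domain of a monomial in $V$, together with any two coordinates, fits inside such a set $Y$. Hence all the operators commute. For the same reason, the $k$ operators with a given $x$ are orthogonal idempotents summing to the identity.

Put $\Pi_c=\prod_xA_{x,c_x}$ for $c\in K^n$. These operators sum to the identity. Since $m_\sigma=\prod_{x\in\operatorname{dom}\sigma}A_{x,\sigma_x}1$, we have

$$\Pi_cm_\sigma=m_\sigma(c)\,\Pi_c1.$$

So the vectors $\Pi_c1$ span $V$, and at least $\Phi_d(n)$ of them are nonzero.

Suppose $\Pi_c1\ne0$ and $|T|=d+1$. Then $\prod_{x\in T}A_{x,c_x}1\neq0$. This element of $V(T)$ represents the indicator of $c_T$ on $H_T$, so $c_T\in H_T$. Therefore $c\in\widehat H$, and $|\widehat H|\ge\Phi_d(n)$. As $\operatorname{cd}(\widehat H)\le d$, the class $\widehat H$ is $d$-maximum.

The necessity of the two conditions is Lemma 4 and Corollary 1. ∎

## 6 Compressing Maximum Classes

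### 6.1 General Maximum Classes

**Theorem 4.** *Every $d$-maximum class, and so every DS-maximum class of dimension $d$, has a proper compression scheme with $d$ examples and $(k-1)^d$ messages.*

*Proof.* A sample of size less than $d$ is retained whole, and decoded to any consistent concept.

Let $\tau\in H_Y$ with $|Y|\ge d$. By Lemma 2, some polynomial $f\neq0$ in $Y$, of degree at most $d$, agrees on $H$ with $\mathbf 1[\tau\subseteq c]$. Its degree is exactly $d$. Otherwise Lemma 3, with $\lambda=\mathbf 1[\tau_x=1]$, would give a nonzero polynomial of degree at most $d$ vanishing on $H$.

Choose a monomial $m_\sigma$ of degree $d$ appearing in $f$, and put $S=\operatorname{dom}\sigma\subseteq Y$. Then

$$\sum_{c\supseteq\tau}\mu_\sigma(c)=\langle\mu_\sigma,f\rangle\ne0 .$$

So $\mu_\sigma$ is nonzero at some concept $c$ extending $\tau$. Since $\mu_\sigma\in R^S$, the restriction $w$ of $c$ to $[n]\setminus S$ is an anchor of $S$. By Theorem 1, $S$ has at most $(k-1)^d$ anchors. Retain $\tau_S$ and send the index of $w$. The decoder returns $(\tau_S,w)=c$. ∎

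### 6.2 The Pseudo-Dimension and Other Tree Dimensions

**Theorem 5.** *Suppose $H$ has tree dimension at most $d$ and $|H|=\Phi_d(n)$. Each concept $c$ can be assigned a set $r(c)$ of at most $d$ coordinates so that every realisable $\tau$ extends to exactly one $c\in H$ with $r(c)\subseteq\operatorname{dom}\tau$.*

*Hence $H$ has a proper scheme with $d$ examples and no side information. This covers all maximum classes for the pseudo-dimension.*

The scheme follows from the first statement. Given $\tau$, retain its examples on $r(c)$. The concept attached to this subsample is again $c$.

Taking the trees to be stars recovers the size-$d$ bound of [20] for the graph dimension. The use of sources of cubes below comes from the binary construction in [5].

*Proof.* We work over $\mathbb Q$ and use induction on $d$. If $d=0$, take $r=\emptyset$. If $n\le d$, then $H=K^n$ and we take $r(c)=\{x:c_x\ne0\}$. Assume now that $1\le d<n$.

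**Labels Form Subtrees.** For $\tau\in H_Y$ and $x\notin Y$, let $L_x(\tau)$ be the set of labels at $x$ realisable together with $\tau$. Suppose a label lies on the path in $\Gamma_x$ between two members of $L_x(\tau)$. Adding the corresponding extension of $\tau$ to $H_{Y+x}$ meets no new orthant. By Lemmas 1, 2 and 4, that extension is already present. So $L_x(\tau)$ induces a subtree.

**Reduction Along an Edge.** For an edge $e$ of $\Gamma_x$, let $H^e\subseteq K^{[n]\setminus\{x\}}$ consist of the vectors that extend to concepts by both ends of $e$. Its tree dimension is at most $d-1$. A subtree on $i$ labels has $i-1$ edges, so

$$\sum_{e}|H^e|=|H|-|H_{[n]\setminus\{x\}}|=(k-1)\,\Phi_{d-1}(n-1).$$

There are $k-1$ terms, each at most $\Phi_{d-1}(n-1)$. Every $H^e$ therefore satisfies the hypothesis of the theorem for $d-1$.

The same count applies to $H_{Y+x}$. Thus both sides of $(H^e)_Y\subseteq(H_{Y+x})^e$ have size $\Phi_{d-1}(|Y|)$, and

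$$\tau\text{ is realisable in }H^e\iff e\subseteq L_x(\tau). \tag{3}$$

Reducing $d$ times leaves a single vector. So each frame $E$ on a $d$-set $S$ has exactly one cube $Q_E=\prod_{x\in S}e_x\times\{w\}$ contained in $H$.

**Sources.** Root $\Gamma_n$ at $0$, and let $H^a=\{w:(w,a)\in H\}$. For $a\neq0$, let $D_a=H^e$, where $e$ joins $a$ to its parent. Let $D_0=H^e$ for any one edge $e$ at the root. In each case $D_a\subseteq H^a$.

Let $\mathcal E_a$ be the set of frames on $d$-subsets of $[n-1]$ whose cubes have last label $a$. We regard these cubes as subsets of $H^a$. For $E\in\mathcal E_a$, choose an orthant missed by $D_a$, and let $\varphi_E$ be its indicator. The *source* $s_E$ is the unique vertex of $Q_E$ in this orthant. Let $z_E$ be the alternating $\pm1$ function on $Q_E$ with $z_E(s_E)=1$.

Then $\langle z_E,\varphi_{E'}\rangle=\mathbf 1[E=E']$. Indeed, if $E\ne E'$, some selected edge $e_x$ of $E$ is not selected by $E'$, and crossing it does not change $\varphi_{E'}$. So the $\varphi_E$ are independent functions on $H^a$ vanishing on $D_a$, and $|\mathcal E_a|\le|H^a|-|D_a|$. On the other hand,

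$$\sum_a|\mathcal E_a|=\binom{n-1}{d}(k-1)^d=\Phi_d(n)-k\,\Phi_{d-1}(n-1)=\sum_a\bigl(|H^a|-|D_a|\bigr).$$

Hence, for each $a$, the $\varphi_E$ form a basis of the functions on $H^a$ that vanish on $D_a$.

Let $\tau$ be realisable in $H^a$. Say that $E\in\mathcal E_a$ *fits* $\tau$ if its coordinates lie in $\operatorname{dom}\tau$ and $s_E\supseteq\tau$. We claim that no frame fits if $\tau$ is realisable in $D_a$, and that exactly one fits otherwise.

The first case holds because $D_a$ misses the chosen orthants. In the second case, the indicator $f$ of $\tau$ vanishes on $D_a$. Expanding it in our basis and evaluating at any $w\in H^a$ extending $\tau$ gives

$$1=\sum_{E\in\mathcal E_a}\langle z_E,f\rangle\,\varphi_E(w).$$

A term vanishes if $E$ has a coordinate outside $\operatorname{dom}\tau$. Otherwise at most one vertex of $Q_E$ extends $\tau$, and such a vertex lies in the same orthant as $w$. So the term is $1$ if $E$ fits and $0$ if not, proving the claim. Taking $\operatorname{dom}\tau=[n-1]$ shows that $E\mapsto s_E$ is a bijection from $\mathcal E_a$ onto $H^a\setminus D_a$.

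**The Assignment.** Let $r_a$ be given by induction for $D_a$. Define

$$r(w,a)=\begin{cases}\text{the coordinates of }E & \text{if } w=s_E,\ E\in\mathcal E_a,\\ r_a(w)\cup\{n\} & \text{if } w\in D_a,\ a\ne0,\\ r_0(w)&\text{if } w\in D_0,\ a=0.\end{cases}$$

Consider a realisable sample that gives coordinate $n$ the label $a$, and let $\tau$ be the rest of it. If $\tau$ is realisable in $D_a$, induction supplies exactly one suitable concept and the sources supply none. Otherwise the sources supply exactly one.

Now consider a realisable $\tau$ omitting coordinate $n$. The label $0$ supplies one suitable concept if $0\in L_n(\tau)$, and none otherwise. A label $a\ne0$ can supply only a source. By the claim and (3), it supplies one exactly when $L_n(\tau)$ contains $a$ but not its parent. Since $L_n(\tau)$ is a subtree, only its vertex nearest the root contributes. ∎

## 7 An Application to Incompressibility

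We now show that Theorem 5 does not extend to all DS-maximum classes, even if improper schemes are allowed.

**Theorem 6.** *There are constants $k$ and $\gamma>0$ with the following property. For every even $d\ge2$, some DS-maximum class $H\subseteq K^{2d}$ of dimension $d$ has no compression scheme of total size below $(1+\gamma)d$.*

The construction glues many copies of a small obstruction along a common part, a device used for non-partitionable complexes in [7, 12]. It then takes products, which Pálvölgyi & Tardos [17] proposed as a way to amplify compression gaps.

*Proof.* The *weight* of a vector is its number of nonzero labels.

**A Small Obstruction.** Let $P$ consist of these 24 vectors in $\{0,1,2\}^4$.

| Weight | Vectors |
|---|---|
| 4 | 1111, 1112, 1121, 1211, 1212, 2111, 2121 |
| 3 | 1021, 2011, 2021, 0112, 0211, 0212 |
| 2 | 2200, 1001, 2001, 2002, 0110, 0210, 0220, 0011, 0012, 0021, 0022 |

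The symmetry $(c_1,c_2,c_3,c_4)\mapsto(c_2,c_1,c_4,c_3)$ preserves $P$. It exchanges the coordinate sets $123$ and $124$, and also $134$ and $234$. The vectors of weight at least two in the projections onto $123$ and $134$ are as follows.

| Coordinates | Weight 3, each with a line | Weight 2 |
|---|---|---|
| 123 | 121 (12∗), 111 (1∗1), 112 (11∗), 212 (∗12), 211 (21∗) | 102, 201, 202, 011, 021, 022, 220 |
| 134 | 112 (1∗2), 111 (11∗), 121 (12∗), 211 (21∗), 221 (22∗) | 101, 201, 202, 011, 012, 021, 022 |

In each row, every vector of weight three is alone on its listed line once the vectors before it have been removed.

**Gluing Copies.** Let $q$ be a large prime and $k=2q+1$. Identify the nonzero labels with $\mathbb Z_q\times\{1,2\}$. For $(u,v)\in\mathbb Z_q^2$, put $(i_1,i_2,i_3,i_4)=(u,\,v,\,u+v,\,u+2v)$. Form a copy of $P$ by replacing each nonzero label $a$ at coordinate $x$ with $(i_x,a)$. Any two of the $i_x$ determine $(u,v)$, so two nonzero labels at different coordinates identify a copy.

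Let $G$ be the union of the $q^2$ copies and all vectors of weight at most one. Then

$$|G|=1+8q+24q^2=\Phi_2(4).$$

Each line listed in the table fixes two nonzero labels, so it meets the projection of $G$ only within one copy. Following the table in order, no vector of weight three belongs to a pseudo-cube in a three-coordinate projection of $G$. But every pseudo-cube has a point with no zero label, since zeros can be changed one at a time. So $G$ is DS-maximum of dimension two.

**Counting Samples.** In each copy, *mark* the following 44 realisable samples:

- its 24 concepts;
- the ten tabulated vectors on $123$ other than $111$ and $121$;
- their ten images on $124$ under the symmetry.

There are $W=44q^2$ marked samples in all. For any sample $\sigma$, define its *capacity*

$$\operatorname{cap}(\sigma)=\max_{c\in K^4}\#\{\tau\text{ marked}:\sigma\subseteq\tau\subseteq c\}\le3 .$$

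Each copy has 24 samples of size two with both labels nonzero. We claim that their capacities sum to at most 43.

Marked concepts contribute at most one to each capacity, so at most 24 in total. Twelve of the pairs have domain inside $123$. Two of these, $(c_1,c_2)=(1,2)$ and $(c_1,c_3)=(1,1)$, lie in no marked sample on $123$. So the marked samples on $123$ contribute at most 10, and likewise those on $124$.

This estimate of 44 allows capacity three to the pair $(c_1,c_2)=(1,1)$. Its only marked extension on $123$ has $c_3=2$, and its only marked extension on $124$ has $c_4=2$. Capacity three would thus require $1122\in P$, which is false. The claim follows.

Let $N_i$ be the sum of the capacities of samples of size $i$. Only $O(q)$ pairs contain a zero label, and a sample of positive capacity lies in a marked sample. Hence

$$N_0\le 3,\qquad N_1=O(q),\qquad N_2\le43q^2+O(q),\qquad N_3,N_4=O(q^2).$$

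With $t=q^{-1/2}$, this gives $\sum_iN_it^{i-2}\le43q^2+O(q^{3/2})$. Fix a prime $q\ge5$ large enough that

$$\sum_{i=0}^4N_it^i\le0.99\,Wt^2. \tag{4}$$

**Embedding Products into Maximum Classes.** Define a chain $G^{(0)}\subseteq\dots\subseteq G^{(4)}$ as follows. For $i\le1$, let $G^{(i)}$ be the vectors of weight at most $i$. Put

$$G^{(2)}=G,\qquad G^{(3)}=\{c:c_4=0\text{ or }c_{123}\in G_{123}\},\qquad G^{(4)}=K^4 .$$

Each $G^{(i)}$ is DS-maximum of dimension $i$. Only $i=3$ needs checking. The size is $k^3+(k-1)\Phi_2(3)=\Phi_3(4)$. A pseudo-cube in $G^{(3)}$ would have a nonempty slice with $c_4\ne0$, which would be a pseudo-cube in $G_{123}$.

The *level* of $c\in K^4$ is the least $i$ with $c\in G^{(i)}$. Write $d=2j$, and let $H\subseteq(K^4)^j$ consist of the tuples whose levels sum to at most $d$. It contains the product $G^j$. There are as many vectors of level $i$ as of weight $i$, so $|H|=\Phi_d(4j)$.

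Suppose $H_T$ contains a pseudo-cube, and let $T_1,\dots,T_j$ be the parts of $T$ in the blocks. If $T_1\neq\emptyset$, the projection of the pseudo-cube onto $T_1$ has a point outside the projection of $G^{(|T_1|-1)}$. Slice at this point and repeat in the remaining blocks. We obtain a point of $H_T$ whose every extension has level at least $|T_i|$ in block $i$. Thus $|T|\le d$, and $H$ is DS-maximum of dimension $d$.

**Bounding Every Scheme.** Choosing a marked sample in each block gives $W^j$ samples realisable in $H$. Consider a scheme with $s$ examples and $M$ messages. A retained sample $(\sigma_1,\dots,\sigma_j)$ with a given message serves at most $\prod_i\operatorname{cap}(\sigma_i)$ of them. Since $t<1$, inequality (4) yields

$$W^j\le M\,t^{-s}\Bigl(\sum_iN_it^i\Bigr)^{j}\le M\,t^{\,d-s}\,(0.99\,W)^j .$$

Put $\ell=\tfrac12\log_2q\ge1$. Since $\log_2(1/0.99)>1/70$, taking logarithms gives

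$$\log_2M+\ell\,(s-d)\ge d/140 .$$

Whether $s\ge d$ or $s<d$, it follows that $s+\log_2M\ge d+d/(140\,\ell)$. Take $\gamma=1/(140\,\ell)$. ∎

## 8 Conclusion

Multiclass maximum classes have a structure theory parallel to the binary one, once cubes are replaced by cycles. They are recognised by the dimensions of their iterated reductions, by connectivity, by the Cohen–Macaulay property, or by their projections onto $d+2$ coordinates.

For compression, the parallel is exact for the pseudo-dimension but not for the DS dimension. Over the alphabet of Theorem 6, a scheme retaining $d$ examples needs $\Omega(d)$ bits of side information in the worst case, and Theorem 4 matches this up to a constant factor. It remains open whether the total size can be bounded in terms of $d$ alone as the alphabet grows. We have also not treated the equality case of the list version of the inequality in [10].
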